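# The Communication Complexity of Fair and Stable Data Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Akrami and Ray Chaudhury showed that finding an approximately reciprocal and core-stable data exchange is PPAD-hard for supermodular utilities with Shapley shares. Their hard instances have one nonlinear agent, so the difficulty lies in a single participant's private computation. We ask whether a barrier remains when local computation is free and only communication is counted, and we find the exact number of nonlinear agents at which it appears.

Suppose that all but two of the $n$ agents have linear utilities, and that the other two have monotone utilities with $L$-Lipschitz shares. Then a deterministic protocol finds an exactly core-stable, $\varepsilon$-reciprocal exchange with $O(n^2\log^2(nL/\varepsilon))$ bits. With three nonlinear agents, every randomized protocol needs $2^{\Omega(n)}$ bits at some inverse-polynomial accuracy, even for $1$-Lipschitz, monotone, lattice-supermodular utilities with Shapley shares. The lower bound is unconditional, and it is tight up to a logarithmic factor in the exponent.

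## 1 Introduction

**Data exchange.** Organizations that share data without payments want two guarantees. *Reciprocity* says that the utility an agent obtains matches the credit it earns from the agents who use its data. *Core stability* says that no group can make all its members better off by sharing only among themselves. Akrami, Ray Chaudhury, Garg and Murhekar [2] proved that the two are compatible for all continuous monotone utilities.

**Substitutes and complements.** Akrami and Ray Chaudhury [1] separated two classes of utilities. For cross-monotone shares, including Shapley shares of submodular utilities, they find an exactly core-stable, $\varepsilon$-reciprocal exchange with $\mathrm{poly}(n,L,1/\varepsilon)$ share queries. For supermodular utilities, they prove PPAD-hardness at inverse-polynomial accuracy.

A participant's utility comes from its own learning task, which the others do not know. It is therefore natural to ask how much the participants must tell one another. The algorithm of [1] is already an efficient protocol, since one agent can answer each query with a short message. The hardness result of [1] gives no communication barrier. Its instances are stars with linear leaves, and the center can solve the whole problem once the leaves announce their weights. This leaves open whether the positive result extends to complementary data when participants can solve their own hard problems.

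**Our contributions.** We show that it extends to two nonlinear agents and no further. Utilities lie in $[0,1]$, errors are additive, and local computation is unrestricted.

1. *Two nonlinear agents need little communication* (Theorem 3.4). If the other agents are linear and the two agents' shares are $L$-Lipschitz, then $O(n^2\log^2(nL/\varepsilon))$ bits suffice for exact core stability and $\varepsilon$-reciprocity. No submodularity or supermodularity is assumed.
2. *Three complementary agents need exponential communication* (Theorem 4.8). For a constant $c$ and all $\varepsilon\le n^{-c}$, finding an $\varepsilon$-reciprocal, $\varepsilon$-core-stable exchange takes $2^{\Omega(n)}$ bits. This holds for $1$-Lipschitz supermodular utilities with Shapley shares, even when all other agents have public linear utilities.

Thus the separation in [1] holds without any complexity assumption. It also survives every oracle that answers questions about one agent's utility with polynomially many bits (Corollary 4.9). As in any such lower bound, the three private utilities have exponentially long descriptions. We make no claim about constant $\varepsilon$.

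### 1.1 Technical Overview

**Why two agents are easy.** When two recipients compete for a donor whose credit is limited, neither requirement says whom the donor must favor. Our protocol always favors the first nonlinear agent. That agent can then compute, alone, a long path of partial exchanges. The second agent determines which partial exchanges it can complete. By a fixed-point argument these separate the two ends of the path, so binary search finds one.

**Making three agents observe one another.** The same freedom obstructs a lower bound, because we cannot choose which agent is affected by a shared donor. We therefore use a symmetric test. Three agents each request one unit from a donor who can supply only $5/2$. Someone is left short, and being left short reveals that all three made a request. We have no control over who learns this. However, if the requests spell out codewords of an error-correcting code, then some agent learns a third of the symbols and can decode all three words.

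**Feedback through reciprocity.** The informed agent must be able to influence the others. Reciprocity supplies a channel for this: it sends one real number to each agent, namely the agent's total credit. A Gray code lets this number steer the agent along an exponentially long private table. Every solution then encodes a zero of a three-dimensional vector field in which each agent holds the data along one axis. We prove that finding such a zero is hard by a reduction from three-party unique disjointness.

**Programming a supermodular utility.** These steps require an agent to evaluate Lipschitz functions that are far from monotone. We show that Shapley credits can enforce such evaluations using auxiliary leaves. Each variable gets a mirror leaf holding its complement. A large quadratic term then restores supermodularity while staying constant at solutions. One further leaf absorbs the credit that all leaves receive in common.

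### 1.2 Further Related Work

Bhaskara et al. [7] introduced utility-balanced data exchange. Song et al. [19] and Hakim et al. [14] study models with sharing costs and with data-collection incentives. We know of no earlier communication lower bound for the problem of [1, 2].

Communication lower bounds are known for efficient allocation [17], Nash equilibria [3, 13, 15], and two-party Brouwer problems [11, 18]. Those Brouwer problems are hard for two parties, whereas our threshold is three. Draisma et al. [10] study multiparty problems whose difficulty is invisible to two-party cuts, and Beame and Whitmeyer [5] reduce multiparty disjointness to a total search problem.

We reuse several ideas.

- From [1] we take the four ramps on a data fraction, the equal division of product terms, and the use of blocking pairs to fix a leaf's credit. The acyclicity criterion for core stability is from [2].
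- Lemma 4.2 adapts the critical block sensitivity method [12, 16] and its application to End-of-Line by Göös and Rubinstein [13]. It uses a standard masking of products [6].
- Embedding End-of-Line in a three-dimensional grid is classical [9]. Here the embedding must also be split along the three axes.
- Binary search along one party's path appears in the Sperner protocol of Ganor, Karthik and Pálvölgyi [11].

**Organization.** Section 2 fixes the model. Section 3 gives the protocol, and Section 4 proves the lower bound.

## 2 Preliminaries

An exchange is a matrix $x\in[0,1]^{n\times n}$, where $x_{ij}$ is the fraction of its data that donor $i$ gives to recipient $j$. Agent $j$ has a continuous monotone utility $u_j$ of its bundle $x_{\cdot j}$, with values in $[0,1]$ and $u_j(0)=0$. Its shares $c_{ij}$ are continuous nonnegative functions of this bundle and sum to $u_j$. The share $c_{ij}$ is nondecreasing in $x_{ij}$ and vanishes when $x_{ij}=0$.

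The *Shapley share* is the expected marginal utility of a donor's contribution when the donors arrive in uniformly random order. Agent $j$ is *linear* if $c_{ij}=w_{ij}x_{ij}$ for weights $w_{ij}\ge0$. These are the Shapley shares of a linear utility. A utility is *(lattice-)supermodular* if $u(z)+u(z')\le u(z\vee z')+u(z\wedge z')$ for all bundles $z,z'$.

**Definition 2.1.** The *surplus* of agent $i$ is $\Delta_i=\sum_jc_{ij}-u_i$. An exchange is *$\varepsilon$-reciprocal* if $|\Delta_i|\le\varepsilon$ for all $i$. It is *$\varepsilon$-core-stable* if every nonempty coalition has a member who gains at most $\varepsilon$ when the coalition shares all its data internally and receives none from outside. Exact core stability means $\varepsilon=0$.

**Protocols.** Each agent knows its own utility and shares, and $n,L,\varepsilon$ are public. Agents write messages on a common blackboard. At the end, each agent names its own bundle. The cost is the worst-case number of bits written. A randomized protocol may use public coins and must succeed with probability at least $2/3$.

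We write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$, and $a=b\pm c$ means $|a-b|\le c$. Lipschitz constants refer to the maximum norm.

**Proposition 2.2.**

(a) If $x_{ii}=1$ for all $i$, and the graph with an edge $i\to j$ whenever $x_{ij}<1$ is acyclic, then $x$ is exactly core-stable.

(b) Suppose a term of a utility depends only on the donors in $T$ and vanishes whenever one of them gives nothing. Then Shapley sharing divides this term equally among $T$.

(c) Nonnegative, nondecreasing, supermodular functions are closed under sums, products, and substitution of nondecreasing univariate functions for their variables.

*Proof.* (a) Every coalition has a member with no incoming edge from the coalition. That member already receives all of the coalition's data.

(b) The last member of $T$ to arrive collects the whole term.

(c) On a box, supermodularity means that mixed differences in every two coordinates are nonnegative. Sums and monotone substitutions preserve this. A mixed difference of a product expands into a sum of products of values, first differences and mixed differences of the factors, all of which are nonnegative. ∎

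We use four published results.

- **Browder's theorem** [8]. If $f:[0,1]\times X\to X$ is continuous and $X$ is a cube, then $\{(t,p):f(t,p)=p\}$ has a connected subset meeting both $t=0$ and $t=1$.
- **Unique disjointness** [4]. Three players hold subsets of a $W$-element set. Either the subsets are pairwise disjoint, or they share one common element and are otherwise pairwise disjoint. Distinguishing these cases requires $\Omega(W)$ bits of randomized blackboard communication.
- **The Gilbert–Varshamov bound.** Strings of $k$ bits can be encoded by $\ell=O(k)$ letters from an alphabet of size $16$ so that distinct codewords agree in at most $\ell/12$ places.
- **Hopf's theorem.** A continuous map from the boundary of a three-dimensional cube to the sphere $S^2$ extends to a map from the cube to $S^2$ if its degree is zero.

## 3 The Protocol for Two Nonlinear Agents

Let $0<\varepsilon\le1$. Suppose all agents other than $A$ and $B$ are linear, and the shares of $A$ and $B$ are $L$-Lipschitz with $L\ge1$.

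The linear agents first announce their weights, rounded down to multiples of $\varepsilon/(2n)$. Rounding changes each surplus by at most $\varepsilon/2$. From now on, $w$ denotes the rounded weights.

### 3.1 Stages and potentials

For a vector $p\in\mathbb R^n$ of *potentials*, let
$$\xi_{ij}(p)=\operatorname{clip}(1+p_j-p_i).$$
Then $\xi_{ij}<1$ exactly when $p_i>p_j$, and $\xi_{ij}=0$ when $p_i\ge p_j+1$.

A *stage* is specified by an agent $J\in\{A,B\}$, weights $0\le\omega\le w$, and a number $\lambda\in[0,n]$. Let $J'$ be the other nonlinear agent. A potential for the stage has $p_J=0$, $p_{J'}=\lambda$, and $p_i\in[-n,2n]$ for linear $i$.

In the stage, $J'$ receives nothing and every other agent $j$ receives $\xi_{\cdot j}(p)$. Linear agents value their bundles using $\omega$. Let $\Delta^J_i(p)$ be the resulting surpluses. They sum to zero, they are $O(nL)$-Lipschitz in $(p,\omega)$, and $0\le\Delta^J_{J'}\le n$. Call $p$ *balanced* if $\Delta_i^J(p)=0$ for all linear $i$.

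**Lemma 3.1.** Let $\omega$ and $\lambda$ depend continuously on $t\in[0,1]$. There is a connected set of pairs $(t,p)$ with $p$ balanced that meets both $t=0$ and $t=1$. Moreover, if $p$ is balanced and $\lambda=n$, then $\Delta^J_{J'}(p)=0$.

*Proof.* Apply Browder's theorem to the map that replaces each linear $p_i$ by the projection of $p_i+\Delta^J_i(p)$ onto $[-n,2n]$. At a fixed point, a linear agent has positive surplus only at potential $2n$, and negative surplus only at potential $-n$.

Each of the intervals $(-n,0)$, $(0,n)$, $(n,2n)$ contains fewer than $n$ potentials. Each therefore contains an open unit interval with no potential, which we call a gap. Agents above a gap give no data to agents below it. Hence their total surplus is at most zero, and the total surplus below the gap is at least zero.

Above the gap in $(n,2n)$, all agents are linear and have nonnegative surplus, so their surpluses vanish. The same holds, with signs reversed, below the gap in $(-n,0)$. Thus every fixed point is balanced.

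If $\lambda=n$, the agents above the gap in $(0,n)$ are $J'$ and some linear agents. For balanced $p$, this gives $\Delta^J_{J'}\le0$. ∎

### 3.2 Reports

Let $C_0$ be a sufficiently large absolute constant. Put $\gamma=\varepsilon/(C_0n^2L)$ and $\delta=1/\lceil C_0nL/\gamma\rceil$. The *grid* consists of the multiples of $\delta$.

The *stage of $A$* uses the weights $w$. A *report* is a triple $(p,f,\lambda)$, where $p$ is a grid potential for this stage with $p_B\in[0,n]$, and $f,\lambda\in[0,n]$ are grid numbers. Two reports are *adjacent* if they differ by at most $\gamma$ in every coordinate.

**Lemma 3.2.** Without further communication, $A$ can compute a list of $(n/\delta)^{O(n)}$ reports, with consecutive reports adjacent, such that:

1. every report has $|\Delta^A_B(p)-f|\le\gamma$, and $|\Delta^A_i(p)|\le\gamma$ for all linear $i$;
2. every report has $p_B=0$ or $\lambda=0$;
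3. the first report has $f=0$, and the last has $\lambda=n$.

*Proof.* Lemma 3.1 gives a connected set of balanced potentials running from $p_B=n$ to $p_B=0$. Consider the closed boxes of side $\delta$, centered at grid potentials, that meet this set. Their intersection graph is connected. Take a simple path in it from a box containing a balanced potential with $p_B=n$ to a box containing one with $p_B=0$.

For each center $p$ on the path, list $(p,f,0)$, where $f$ is $\Delta^A_B(p)$ rounded to the grid. At the first center use $f=0$, as the last claim of Lemma 3.1 permits. All errors and steps are $O(nL\delta)$, hence at most $\gamma$. Finally, keep the last $p$ and $f$ fixed and raise $\lambda$ to $n$ in steps of $\delta$.

A list with the stated properties therefore exists, and $A$ can find a shortest one by exhaustive search. ∎

A report $(p,f,\lambda)$ defines a *stage of $B$*, with parameter $\lambda$ and weights $\omega_{ij}=w_{ij}(1-\xi_{ij}(p))$. The report is *accepted* if some grid potential $q$ for this stage satisfies
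$$|\Delta^B_A(q)-f|\le\frac{\varepsilon}{8n},\qquad|\Delta^B_i(q)|\le\frac{\varepsilon}{8n}\quad\text{for all linear }i.\tag{1}$$
The report is *early* if it ends a sequence of unaccepted reports that starts with $f=0$ and has consecutive reports adjacent. This sequence may use arbitrary reports, so $B$ can decide both properties without knowing $A$'s list.

**Lemma 3.3.** No report with $\lambda=n$ is early.

*Proof.* Suppose a sequence shows otherwise. Interpolate it linearly and apply Lemma 3.1 to the resulting stages of $B$. On the connected set obtained, $\Delta^B_A-f$ is continuous. It is nonnegative at the start, where $f=0$. It is nonpositive at the end, where $\Delta^B_A=0$. Hence it vanishes at some balanced potential.

Move to a report of the sequence within distance $\gamma$. Round the potential to the grid, setting $q_A$ to that report's $\lambda$. Each quantity in (1) changes by $O(nL\gamma)$, which is at most $\varepsilon/(8n)$. So that report is accepted, a contradiction. ∎

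### 3.3 Correctness and cost

**Theorem 3.4.** Suppose all but at most two agents are linear, and the remaining agents have continuous monotone utilities with $L$-Lipschitz shares. For $L\ge1$ and $0<\varepsilon\le1$, a deterministic protocol finds an exactly core-stable, $\varepsilon$-reciprocal exchange using $O(n^2\log^2(nL/\varepsilon))$ bits.

*Proof.* The case $n=1$ is trivial. Otherwise choose $A$ and $B$ to include the nonlinear agents.

*The search.* If $A$'s first report is not accepted, then it is early, while her last report is not. She announces reports from her list, and $B$ says whether each is early. Binary search finds an early report followed by one that is not early. The latter must be accepted. Now $A$ announces the accepted report, and $B$ announces a potential $q$ satisfying (1).

There are $O(n\log(nL/\varepsilon))$ messages of $O(n\log(nL/\varepsilon))$ bits each. The weights cost $O(n^2\log(2n/\varepsilon))$ bits. The output is
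$$x_{iA}=\xi_{iA}(p),\qquad x_{iB}=\xi_{iB}(q),\qquad 1-x_{ij}=(1-\xi_{ij}(p))(1-\xi_{ij}(q))\quad(j\text{ linear}).$$

*Reciprocity.* With the rounded weights, the surplus of $i$ is $\Delta^A_i(p)+\Delta^B_i(q)$. For linear agents both summands are at most $\varepsilon/(8n)$ in absolute value. Surpluses sum to zero within each stage. So the summands are $-f\pm\varepsilon/8$ and $f\pm\varepsilon/8$ for $A$, and the reverse for $B$. Restoring the true weights adds at most $\varepsilon/2$.

*Core stability.* We have $x_{ii}=1$. Suppose $x_{ij}<1$. If $j\ne B$ then $p_i>p_j$, and if $j\ne A$ then $q_i>q_j$. A simple cycle of such edges must therefore contain both $A$ and $B$. Its part from $B$ to $A$ gives $p_B>0$, and its part from $A$ to $B$ gives $\lambda=q_A>0$. This contradicts item 2 of Lemma 3.2. Proposition 2.2(a) completes the proof. ∎

## 4 Exponential Communication for Three Complementary Agents

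We call the three nonlinear agents *players* $1,2,3$. The proof has three steps.

1. We define a hard search problem and turn it into a labeling of a three-dimensional grid (Sections 4.1 and 4.2).
2. We give each player programs whose approximate fixed points solve this problem (Section 4.3).
3. We build an economy in which reciprocity and core stability enforce these programs (Sections 4.4–4.6).

### 4.1 The source problem

Fix $W\ge2$. We define a directed host graph with *ports* $(b,i)$, for $0\le b\le W+1$ and $i\in\mathbb Z_W$. For each $1\le b\le W+1$, add a $W\times W$ grid with arcs directed rightward and downward. Add an arc from port $(b-1,i)$ to the left end of row $i$, and an arc from the bottom of column $k$ to port $(b,k)$.

Let $S_b(i,k)$ be the path from $(b-1,i)$ to $(b,k)$ that follows row $i$ and then column $k$. The paths $S_b(i,k)$ and $S_b(i',k')$ are arc-disjoint when $i\ne i'$ and $k\ne k'$. Each vertex meets at most four arcs.

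The *root* is the port $(0,0)$. Add isolated vertices so that the number of vertices is a power of two, $M=O(W^3)$. Number them from $0$ to $M-1$, with the root numbered $0$.

For a set $Z$ of arcs, the *excess* of a vertex is its in-degree minus its out-degree in $Z$, plus one if it is the root. An *end* is a vertex with nonzero excess. The excesses sum to one, so an end exists.

**Definition 4.1 (Split End-of-Line).** *Given:* an encoding of an arc set $Z$. For each arc $e$ and each pair of players, one player of the pair holds bits $\alpha,\beta$ and the other holds bits $\alpha',\beta'$, where
$$\alpha\alpha'+\beta+\beta'\equiv[e\in Z]\pmod 2.$$
*Find:* an end of $Z$.

**Lemma 4.2.** Split End-of-Line requires $\Omega(W)$ bits of randomized communication.

*Proof.* We solve unique disjointness on sets $X_1,X_2,X_3\subseteq\mathbb Z_W$ using a protocol for Split End-of-Line.

*Producing an encoding.* Let $Z_0$ be a public arc set, and let $(B_t)_{t\in\mathbb Z_W}$ be public, pairwise disjoint arc sets. For $e\in B_t$ and a pair of players $j<k$, put $\chi=[t\in X_j]$ and $\chi'=[t\in X_k]$. For arcs in no $B_t$, put $\chi=\chi'=0$. With fresh public random bits $r_1,r_2,r_3$, the two players compute, modulo two,
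$$\alpha=\chi+r_1,\quad\beta=\chi r_2+r_3,\qquad\alpha'=\chi'+r_2,\quad\beta'=\chi'r_1+r_1r_2+r_3+[e\in Z_0].$$
Then $\alpha\alpha'+\beta+\beta'=\chi\chi'+[e\in Z_0]$, and $(\alpha,\alpha',\beta)$ is uniform. By the promise, $\chi\chi'=1$ exactly when $e\in B_t$ for the common element $t$. The result is thus a uniformly random encoding of $Z_0$ in the disjoint case, and of $Z_0\triangle B_t$ otherwise.

*A distribution with three ends.* Let $w_0=0$. Choose $w_1,\dots,w_{W+1}\in\mathbb Z_W$ and $a\in\{1,\dots,W\}$ independently and uniformly. The set
$$Z(w,a)=\bigcup_{b\ne a}S_b(w_{b-1},w_b)$$
has three ends: $v_1=(a-1,w_{a-1})$, $v_2=(a,w_a)$ and $v_3=(W+1,w_{W+1})$. Let $\pi_i$ be the probability that the protocol outputs $v_i$ on a uniformly random encoding of this random set. Then $\pi_1+\pi_2+\pi_3\ge2/3$.

*Two tests.* In the first test, $Z_0$ is the full path $\bigcup_bS_b(w_{b-1},w_b)$, whose only end is $v_3$. The sets $B_t$ are its first $W$ segments in uniformly random order.

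In the second test, $Z_0=\bigcup_{b<a}S_b(w_{b-1},w_b)$, whose only end is $v_1$. The sets are
$$B_t=\bigcup_{b>a}S_b(w_{b-1}+t,\,w_b+t).$$

In both tests, if a common element exists, the encoded set has the distribution of $Z(w,a)$. A test runs the protocol and accepts if the output is an end different from the end of $Z_0$. The players check this with $O(\log W)$ further bits.

Neither test accepts disjoint sets. Otherwise they accept with probabilities $\pi_1+\pi_2$ and $\pi_2+\pi_3$, one of which is at least $1/3$. Running each test three times solves unique disjointness with error below $1/3$. ∎

### 4.2 A labeling split along the axes

Player $j$'s *entry* at vertex $v$ consists of its bits for the arcs meeting $v$, padded to $16$ bits. Let $K$ be a constant power of two, chosen below, and write $2^d=KM$.

A *position* is an integer $0\le p<2^d$, and its vertex is $v(p)=\lfloor p/K\rfloor$. Player $j$'s *symbol* $\sigma_j(p)\in\{0,1\}^{d+16}$ consists of $p$ and its entry at $v(p)$.

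**Lemma 4.3.** For a suitable absolute constant $K$, there is a public function $\Lambda$ from triples of $(d+16)$-bit strings to $\{-1,0,1\}^3$ with the following properties. For an input and a triple $p$ of positions, write $\Lambda(p)=\Lambda(\sigma_1(p_1),\sigma_2(p_2),\sigma_3(p_3))$.

(a) If $p_j=0$ then $\Lambda_j(p)\ge0$. If $p_j=2^d-1$ then $\Lambda_j(p)\le0$.

(b) If $v(p_1)$ is not an end, there is an index $k$ such that $\Lambda_k(p')$ has the same nonzero value for all $p'$ with $\|p'-p\|_\infty\le1$.

*Proof.* Divide $[0,M]^3$ into unit cubes indexed by triples of vertices. Route each arc $(u,v)\in Z$ through adjacent cubes along three straight legs:
$$(u,u,u)\to(v,u,u)\to(v,v,u)\to(v,v,v).$$
The *flux* of a face is the signed number of legs crossing it.

Along a leg parallel to axis $j$, each of the other two indices is $u$ or $v$. So the entries of the other two players at those indices reveal whether the arc is in $Z$. Consequently, fluxes have absolute value at most four. The six fluxes of a cube $(v_1,v_2,v_3)$ are determined by its indices and the entries of players $1,2,3$ at $v_1,v_2,v_3$, respectively.

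We next build a continuous field $F$ on $[0,M]^3$. The field with coordinates $\max\{-1,1-2t_j\}$ vanishes only at the center of the cube $(0,0,0)$. Normalize it to Euclidean length one on all faces. The normalized field has degree $-1$ on the boundary of that cube, and degree zero on the boundary of every other cube.

On each face with flux $f\ne0$, modify this map inside the face by inserting a map of degree $f$ onto $S^2$. Orient the insertion so that each cube's degree increases by its net outflow. The degree of the cube $(v,v,v)$ is now minus the excess of $v$. All other cubes have degree zero. Extend the map over each cube of degree zero with values in $S^2$, by Hopf's theorem. Extend it continuously into $\mathbb R^3$ over the remaining cubes.

Up to translation, a face or cube is described by its fluxes, its direction, and which of its indices are zero. There are only a constant number of such descriptions. Fix one map for each. Then $F$ has a modulus of continuity independent of $W$ and $Z$. Choose $K$ so that each coordinate of $F$ changes by less than $1/4$ between points at distance at most $1/K$.

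Evaluate $F$ at the point with coordinates $(p_j+\frac12)/K$. Let $\Lambda_j$ be the sign of $F_j$ if $|F_j|\ge1/4$, and zero otherwise. This recipe uses only the three symbols, and it makes sense for any three strings.

The outer boundary carries no flux. Hence $F_j>0$ where $t_j=0$ and $F_j<0$ where $t_j=M$, which gives (a). In case (b), the point lies in a cube of degree zero. There $F$ has length one, so some $|F_k|>1/2$. The label $\Lambda_k$ is then the same at all neighboring triples. ∎

### 4.3 Programs that locate an end

Let $C$ be a Gilbert–Varshamov code of length $\ell=O(d)$ for symbols. A *slot* is a tuple $m=(t,\alpha_1,\alpha_2,\alpha_3)\in[\ell]\times[16]^3$, and $\mathcal M$ is the set of slots. A triple $\sigma$ of strings determines the slots
$$m_t(\sigma)=(t,\,C(\sigma_1)_t,\,C(\sigma_2)_t,\,C(\sigma_3)_t),\qquad t\in[\ell].$$

Player $j$ has the following variables. We omit the superscript $j$ when it is clear.

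- A *state* $s\in[0,1]^d$.
- For each slot, a *request* $r_m\in[0,1]$ and a *grant* $y_m\in[0,2]$.
- *Messages* $z_1,z_2,z_3\in[0,1]$, addressed to the three players.
- An *inbox* $I\in\mathbb R$.

Identify position $p$ with the $p$-th word of the $d$-bit reflected Gray code. In coordinate $k$, give the bit $1$ weight $\operatorname{clip}(8s_k-3)$ and the bit $0$ weight $\operatorname{clip}(5-8s_k)$. Let $\mathrm{wt}_p(s)$ be the least weight of a bit of this word. Call $p$ *live* if $\mathrm{wt}_p(s)>0$. Rounding $s$ always gives a position of weight one.

The player's *score* and *confidence* for a triple $\sigma$ are
$$\mathrm{sc}(\sigma)=\frac1\ell\sum_{t=1}^{\ell}\operatorname{clip}\bigl(16(r_{m_t(\sigma)}-y_{m_t(\sigma)})-1\bigr),\qquad\mathrm{cf}(\sigma)=\operatorname{clip}(6\,\mathrm{sc}(\sigma)-1).$$
The programs of player $j$ are as follows, with an empty maximum equal to zero:
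$$s_1=\operatorname{clip}(2I-\tfrac52),\qquad s_{k+1}=\operatorname{clip}(3-|8s_k-4|),\tag{2}$$
$$r_{(t,\alpha_1,\alpha_2,\alpha_3)}=\max\{\mathrm{wt}_p(s):C(\sigma_j(p))_t=\alpha_j\},\tag{3}$$
$$z_k=\frac12+\frac12\Bigl(\max_{\Lambda_k(\sigma)=1}\mathrm{cf}(\sigma)-\max_{\Lambda_k(\sigma)=-1}\mathrm{cf}(\sigma)\Bigr).\tag{4}$$
Only (3) depends on the player's input. Maxima, minima and averages do not increase Lipschitz constants. Each right-hand side is therefore $O(1)$-Lipschitz, independently of $W$.

Put $\eta=1/100$. An assignment to the variables is *consistent* if:

- **(C1)** equations (2)–(4) hold within $\eta$ for each player;
- **(C2)** for each slot $m$, we have $y^j_m\le r^j_m+\eta$ for all $j$, and $\sum_jy^j_m\le\frac52+\eta$; moreover, if $y^j_m<r^j_m-\eta$ for some $j$, then $\sum_jy^j_m\ge\frac52-\eta$;
- **(C3)** $I^k=\sum_jz^j_k\pm\eta$ for each $k$.

**Lemma 4.4 (Decoding).** In a consistent assignment, if $\mathrm{wt}_{p_1}(s^1)=1$, then $v(p_1)$ is an end.

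*Proof.* *Live positions.* By (2), if $s_k\le1/8$ or $s_k\ge7/8$, then all later coordinates are at most $\eta$. Both bits have positive weight in coordinate $k$ only if $3/8<s_k<5/8$. In that case $s_{k+1}\ge1-\eta$, provided $k<d$.

So a player has either one live word, or two that differ in one bit and continue with $10\cdots0$ (or stop). Two such words are consecutive in the Gray code: they are the middle words of the reflected sublist with their common prefix. Also, $s_1\le\eta$ leaves only the first word $0\cdots0$ live, and $s_1\ge1-\eta$ leaves only the last word $10\cdots0$.

Choose positions $p_2,p_3$ of weight one for the other players, and let $\sigma^*$ be the triple of symbols at $p=(p_1,p_2,p_3)$. Call a symbol live if it is the player's symbol at a live position.

*Some player is confident in $\sigma^*$.* Each player requests at least $1-\eta$ at every slot $m_t(\sigma^*)$. By (C2), the total shortfall there is at least $\frac12-4\eta$, so some player is short by more than $1/8$. The three scores of $\sigma^*$ therefore sum to at least one. Some player has score at least $1/3$ and confidence one.

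*Only triples of live symbols receive confidence.* Suppose slot $m_t(\sigma)$ contributes positively to some score. Then the grants at this slot total at least $\frac52-\eta$. Each grant is at most $1+\eta$, so each is at least $\frac12-3\eta$. Thus the right-hand side of (3) is positive for every player $j$. It follows that $C(\sigma_j)$ agrees at place $t$ with the codeword of a live symbol of $j$.

If $\sigma_j$ is not live, this happens for at most $2\ell/12$ places. Then every player's score for $\sigma$ is at most $1/6$, and every confidence in $\sigma$ is zero.

*Conclusion.* Suppose $v(p_1)$ is not an end. By Lemma 4.3(b), some $\Lambda_k$ has the same nonzero value on all triples of live symbols.

Suppose this value is $1$. The right-hand side of (4) for $z_k$ is then at least $1/2$ for every player, and equals $1$ for some player. Hence $I^k\ge2-4\eta$ and $s^k_1\ge1-\eta$. So $p_k$ is the last position, contradicting Lemma 4.3(a).

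If the value is $-1$, then $I^k\le1+4\eta$ and $s_1^k\le\eta$. So $p_k=0$, which again contradicts Lemma 4.3(a). ∎

### 4.4 The data-exchange instance

We describe unscaled utilities and normalize them at the end. Let $R$ be a large absolute integer constant, and put $\mu=1/R$ and $\nu=\mu^2/|\mathcal M|$. Constants hidden in $O(\mu)$ will not depend on $R$ or $W$.

**Registers.** Each player has $N=d+2|\mathcal M|+4$ *registers*, with values in $[0,1]$. Each register $i$ has a *slope* $\kappa_i$.

- The *program registers* are $s_1,\dots,s_d$, $z_1,z_2,z_3$, and $o_m$ for each slot. They have slope $1$.
- The *sensors* are $e_m$ for each slot, with slope $2\nu$, and $e_0$, with slope $8\mu$.

The remaining variables are defined by
$$r_m=1-o_m,\qquad y_m=2(1-e_m),\qquad I=32(1-e_0)+z_1+z_2+z_3-8.\tag{5}$$
For a program register $i$, equations (2)–(5) prescribe its value as an $O(1)$-Lipschitz function $\Phi_i$ of the player's *other* registers, with values in $[0,1]$. For a sensor, put $\Phi_i\equiv1$. Let $\widetilde\Phi_i$ be the multilinear interpolation of $\Phi_i$ on the grid of mesh $\mu$. Then $\widetilde\Phi_i=\Phi_i\pm O(\mu)$.

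**Linear agents.** Each player has a set $\mathcal L$ of $2N+1$ *leaves*: a leaf $i$ and a *mirror* $\bar i$ for each register, and a *ballast* leaf $0$. Put $\Gamma=4R^2N^3+1$ and $P=4\Gamma$, and define the targets
$$\tau_0=P+\Gamma,\qquad\tau_i=P+\Gamma-\kappa_iR^2N^2,\qquad\tau_{\bar i}=P+\Gamma+\kappa_i.$$
All targets are at least $P$. The linear agents are listed below, and their unlisted weights are zero.

| Agent | Values the data of | Weight |
|---|---|---|
| leaf $i$ of player $j$ | player $j$ | $\tau_i$ |
| stopper $\pi_{jm}$, for each player $j$ and slot $m$ | player $j$ | $\nu$ |
| slot agent $m\in\mathcal M$ | the bank | $5\nu/2$ |
| bank | each player | $1$ each |
| mailbox $g_k$, for $k=1,2,3$ | player $k$ | $1$ |
| clock $g_0$ | each player | $2\mu$ each |

The total number of agents is $n=O(d)=O(\log W)$. Let $Q$ be three plus the sum of all these weights.

**The players' utilities.** Fix player $j$, and write $a_i=x_{ij}$. We use the four ramps $h_k(a)=\operatorname{clip}(4a-k+1)$, for $k=1,\dots,4$. Each starts rising only when the previous one has reached one.

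Leaf $i$ holds the value $\rho_i=h_3(a_i)$, and the register values are read from these. Put
$$G(a)=Ph_2(a)+Qh_4(a),\qquad\varphi_i=\kappa_i\Bigl[\widetilde\Phi_i(\rho)+R^2\Bigl(1+\sum_{k\ne i}(\rho_k+\rho_{\bar k})\Bigr)^2\Bigr],$$
where $i$ and $k$ range over registers.

The player's *lanes* are the set $\{g_0,g_1,g_2,g_3\}$, with sensor $e_0$, and the sets $\{m,\pi_{jm}\}$, with sensors $e_m$. Its utility is the sum of $|T|\cdot\psi$ over the following pairs $(T,\psi)$.

| Type | Donor set $T$ | Credit $\psi$ per member |
|---|---|---|
| 1 | $\{i\}$, for each leaf | $G(a_i)$ |
| 2 | $\{i,\bar i\}$, for each register | $\kappa_i\rho_i\,h_1(a_{\bar i})$ |
| 2 | $\{\bar i\}$, for each register | $\kappa_i\rho_{\bar i}$ |
| 3 | $\mathcal L$ | $2\Gamma\rho_0\prod_{k\in T}h_1(a_k)$ |
| 4 | $\mathcal L\setminus\{i\}$, for each register | $\varphi_i\prod_{k\in T}h_1(a_k)$ |
| 5 | $E\cup\{e\}$, for each lane $E$ with sensor $e$ | $\kappa_e\,h_1(a_e)\prod_{k\in E}h_3(a_k)$ |
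| 6 | $E$, for each lane | $Q\prod_{k\in E}h_4(a_k)$ |
| 7 | $\{\pi_{jm},o_m\}$, for each slot | $\nu\,\rho_{o_m}h_1(a_{\pi_{jm}})$ |
| 7 | $\{g_k,z_k\}$, for $k=1,2,3$ | $\mu\,\rho_{z_k}h_1(a_{g_k})$ |

Types 1–4 evaluate the programs. Type 5 lets a sensor measure the credit passing through a lane. Type 6 creates blocking coalitions. Type 7 turns register values into requests and messages.

**Accuracy.** We work with the unscaled tolerance $\theta=\mu\nu/(8R^2N^2n)$.

### 4.5 Shapley credits and validity of the instance

**Lemma 4.5.** Each player's utility is continuous, monotone, supermodular and zero at zero, and it depends only on that player's input. A donor's Shapley share is the sum of $\psi$ over the listed sets $T$ containing it. For some public $D=\mathrm{poly}(n)$, division by $D$ makes all utilities and shares $1$-Lipschitz with values in $[0,1]$.

*Proof.* Each term satisfies the hypothesis of Proposition 2.2(b), which gives the shares.

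By Proposition 2.2(c), it remains to check that $\varphi_i$ is nondecreasing and supermodular in the values $\rho$. Within a grid cell, $\widetilde\Phi_i$ has first derivatives at least $-R$ and mixed second derivatives at least $-2R^2$. The quadratic term involves every variable of $\widetilde\Phi_i$. Its first derivatives are at least $2R^2$, and its mixed derivatives equal $2R^2$. Both properties therefore hold within each cell, and they hold globally because differences add across cells.

There are $O(n)$ terms. Their sizes and Lipschitz constants have polynomial bounds independent of the input, which gives $D$. ∎

### 4.6 Core stability and reciprocity enforce the programs

Fix a $\theta$-reciprocal, $\theta$-core-stable exchange of the unscaled instance. Players earn credit only from linear agents, so each player's utility is at most $Q-3+\theta$. Thus a player gains more than $\theta$ in any coalition that gives it utility at least $Q$.

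Let $X_i$ be the credit of register leaf $i$ from terms of types 5 and 7. For a sensor, $0\le X_i\le\kappa_i$. For a program register, $0\le X_i\le\mu$.

**Lemma 4.6 (Registers).** Every leaf has $h_1(a_i)=1$. Every register satisfies
$$\rho_i=\operatorname{clip}\bigl(\Phi_i(\rho)-X_i/\kappa_i\bigr)\pm O(\mu).$$

*Proof.* *Targets.* The coalition of a player and one of its leaves gives the player at least $G(1)\ge Q$. Hence the leaf's utility is within $\theta$ of its target. By reciprocity, its credit $c_i$ is within $2\theta$ of its target.

*Activation.* Each $\varphi_i$ is at most $4R^2N^2$, so $\sum_i\varphi_i\le\Gamma-1$. A leaf with $a_i\le1/4$ has $G(a_i)=0$. Its credit is then at most
$$2+2\Gamma+(\Gamma-1)+1<P-2\theta,$$
which misses its target. So $h_1(a_i)=1$ for every leaf.

With $V=2\Gamma\rho_0+\sum_i\varphi_i$, the credits are therefore
$$\begin{aligned}c_0&=G(a_0)+V,\\c_{\bar i}&=G(a_{\bar i})+V+\kappa_i(\rho_i+\rho_{\bar i}),\\c_i&=G(a_i)+V+\kappa_i\rho_i-\varphi_i+X_i.\end{aligned}$$

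*The ballast.* If $a_0\le1/2$, then $c_0\le P+\Gamma-1$. If $a_0\ge3/4$, then $c_0\ge P+2\Gamma$. Both miss the target. Hence $G(a_0)=P$ and $V=\Gamma\pm2\theta$.

*The mirrors.* For $\kappa>0$, considering the cases $a\le1/2$, $1/2<a<3/4$ and $a\ge3/4$ shows that
$$G(a)-P+\kappa h_3(a)=\kappa t\quad\Longrightarrow\quad h_3(a)=\operatorname{clip}(t).\tag{6}$$
The equation for $\bar i$ reads $G(a_{\bar i})-P+\kappa_i\rho_{\bar i}=\kappa_i(1-\rho_i)\pm4\theta$. Since $\kappa_i\ge2\nu$, implication (6) gives $\rho_i+\rho_{\bar i}=1\pm2\theta/\nu$.

The quantity being squared in $\varphi_i$ is thus $N\pm2N\theta/\nu$, and it is at most $2N$. Its square is $N^2\pm6N^2\theta/\nu$. By the choice of $\theta$,
$$\varphi_i/\kappa_i=\widetilde\Phi_i(\rho)+R^2N^2\pm\mu.$$

*The registers.* The equation for $i$ now reads
$$G(a_i)-P+\kappa_i\rho_i=\kappa_i\bigl(\widetilde\Phi_i(\rho)-X_i/\kappa_i\pm O(\mu)\bigr).$$
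Apply (6) and $\widetilde\Phi_i=\Phi_i\pm O(\mu)$. ∎

**Lemma 4.7 (Consistency).** If the absolute constant $R$ is large enough, the register values and (5) form a consistent assignment.

*Proof.* We prove each condition with error $O(\mu)$, and then choose $R$ so that all errors are below $\eta$. Lemma 4.6 gives (C1) directly.

Write player $j$'s type 5 credits as $\nu\hat y^j_m$ for the slot lanes and $\mu b^j$ for the remaining lane. Then $\hat y^j_m\in[0,2]$ and $b^j\in[0,8]$. For the sensors, Lemma 4.6 gives
$$y^j_m=\hat y^j_m\pm O(\mu),\qquad8(1-e^j_0)=b^j\pm O(\mu).$$

All type 6 terms vanish. Indeed, a positive one would force its lane's type 5 credit to be maximal. A stopper would then earn at least $2\nu$, or the clock at least $8\mu$. Their utilities are at most $\nu$ and $6\mu$, so reciprocity would fail.

*Condition (C2).* Slot agent $m$ earns $\nu\sum_j\hat y^j_m$. Reciprocity gives $\sum_j\hat y^j_m\le\frac52+O(\mu)$.

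Stopper $\pi_{jm}$ earns $\nu\bigl(\hat y^j_m+h_1(a_{\pi_{jm}})\,o^j_m\bigr)$, which is at most $\nu+\theta$. If $\hat y^j_m>0$, then $h_1(a_{\pi_{jm}})=1$. In all cases, therefore, $\hat y^j_m\le r^j_m+O(\mu)$.

The bank earns at most $\frac52\nu|\mathcal M|=\frac52\mu^2$, so its utility is at most $3\mu^2$. Consider the coalition $\{j,\pi_{jm},m,\text{bank}\}$. Player $j$ obtains at least $Q$ from a type 6 term, and the bank obtains $1$. Both gain more than $\theta$. Hence the stopper or the slot agent already has utility within $\theta$ of its maximum. By reciprocity, respectively,
$$\hat y^j_m\ge r^j_m-O(\mu)\qquad\text{or}\qquad\sum_k\hat y^k_m\ge\tfrac52-O(\mu).$$
This proves (C2).

*Condition (C3).* Write player $j$'s type 7 credit to mailbox $g_k$ as $\mu\hat z^j_k$. The mailbox earns $\mu\sum_j(b^j+\hat z^j_k)\le27\mu$.

In the coalition $\{1,2,3,g_0,g_1,g_2,g_3\}$, every player obtains at least $Q$ and every mailbox obtains $1$. They all gain more than $\theta$, so the clock's utility is at least $6\mu-\theta$. Consequently, each player earns $2\mu\pm\theta$ from the clock. Reciprocity at the clock gives $\sum_jb^j=6\pm O(\mu)$.

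Now consider reciprocity at player $k$. Its leaves and stoppers exchange credit only with $k$, so together they contribute at most $n\theta\le\mu^2$ to its surplus in absolute value. The bank and the slot agents contribute $O(\mu^2)$. What remains is its income from $g_k$ and the clock, and the credit it gives to $g_0,\dots,g_3$. Dividing by $\mu$,
$$\Bigl(6+\sum_j\hat z^j_k\Bigr)+2=4b^k+\sum_i\hat z^k_i\pm O(\mu).\tag{7}$$
In particular, $4b^k\ge5-O(\mu)>0$. So $h_1(a_{g_i})=1$ for every mailbox in player $k$'s bundle. This holds for every $k$, and hence $\hat z=z$. Equations (5) and (7) now give $I^k=\sum_jz^j_k\pm O(\mu)$. ∎

### 4.7 Hardness

**Theorem 4.8.** There is a constant $c$ such that, for all sufficiently large $n$ and all $0<\varepsilon\le n^{-c}$, every randomized protocol for finding an $\varepsilon$-reciprocal, $\varepsilon$-core-stable exchange among $n$ agents uses $2^{\Omega(n)}$ bits. This holds even when:

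1. all but three agents have linear utilities, which are public;
2. those three have continuous, monotone, lattice-supermodular utilities;
3. shares are Shapley shares, and all utilities and shares are $1$-Lipschitz with values in $[0,1]$;
4. core stability is required only against coalitions of at most seven agents.

*Proof.* The construction has $O(\log W)$ agents. Choose $W=2^{\Omega(n)}$ so that it has at most $n$. Pad it with agents who have zero utility and whose data nobody values. Divide all utilities by $D$. Since $\theta/D\ge n^{-c}$ for a constant $c$, the lemmas above apply to every solution at accuracy $\varepsilon$. Lemma 4.5 gives items 1–3. The proofs used only coalitions of sizes two, four and seven, which gives item 4.

Given an input to Split End-of-Line, each player builds its own utility without communication. The players run the protocol, with player 1 also simulating the linear agents. Player 1 then reads $s^1$ from its own bundle, chooses a position $p_1$ of weight one, and announces $v(p_1)$ with $O(\log W)$ bits.

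Whenever the protocol succeeds, this vertex is an end, by Lemmas 4.7 and 4.4. Lemma 4.2 shows that the protocol uses $\Omega(W)=2^{\Omega(n)}$ bits. ∎

**Corollary 4.9.** On the instances and at the accuracy of Theorem 4.8, consider a randomized algorithm that accesses the utilities only through queries. Suppose each query concerns one agent's utility and has an answer of $\mathrm{poly}(n)$ bits. Then the algorithm makes $2^{\Omega(n)}$ queries. This covers value and Shapley-share queries with error $2^{-\mathrm{poly}(n)}$.

*Proof.* Run the algorithm with public coins, and let the queried agent write each answer on the blackboard. ∎

**Tightness.** For $L$-Lipschitz utilities and shares, $(2nL/\varepsilon)^{O(n)}$ bits always suffice. Each agent publishes its utility and shares to precision $\Theta(\varepsilon/n)$ on a grid of mesh $\Theta(\varepsilon/(nL))$ that contains the $0/1$ bundles. An exactly reciprocal, core-stable exchange exists by [2]. Rounding it up to the grid preserves core stability and, for a small enough constant in the mesh, changes each surplus by at most $\varepsilon/4$. The agents can therefore find a solution of accuracy $\varepsilon$ in the published tables.

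For $L=1$ and inverse-polynomial $\varepsilon$, this costs $2^{O(n\log n)}$ bits. With three complementary agents, no protocol improves on publishing the utilities by more than a logarithmic factor in the exponent.

## AI Methodology Statement

This paper and its proofs were produced by an AI system (Claude). They have not been independently refereed or formally verified.
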